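\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\floatname{algorithm}{Program}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{restated}[2]
 {\par\medskip\noindent\textbf{#1} (#2)\textbf{.}\itshape}{\par\medskip}
\newcommand{\out}{\mathsf{out}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\RAND}{\texttt{RAND}}
\newcommand{\Select}{\texttt{Select}}
\newcommand{\Count}{\texttt{Count}}
\newcommand{\eps}{\varepsilon}

\title{Timing Privacy on the Word RAM:\\
Linear Time for Pure DP, Quadratic Time for Concentrated DP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratliff and Vadhan~\cite{RV25} showed how to make the output and runtime of a
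program jointly pure differentially private (JOT-DP) in the unbounded setting,
where the dataset size is secret and arbitrarily large. Their conversion handles
superlinear runtimes, but it uses a RAM whose cells hold unbounded integers. We
ask what can be secured on the Word RAM, whose memory grows with the dataset but
is finite on each input. The answer is a time bound, and the bound is set by the
definition of privacy.
\begin{enumerate}
\item If the runtime has R\'enyi divergence at most $r(\alpha)$ at every order
$\alpha$, then the expected runtime on $n$ records is $O(1+n\,r(2n))$. So pure
JOT-DP forces linear time, and its concentrated (zCDP) analogue forces quadratic
time.
\item These limits are tight. For every regular function $h$, a private program
with short outputs that takes time $O(m\,h(m))$ on at most $m$ records can be
secured in the unbounded setting. The error probability is polynomially small,
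and the extra divergence is $\gamma h(\alpha)$ for an arbitrarily small
$\gamma>0$.
\item Two unconditional separations follow.
\begin{itemize}
\item Some near-linear-time pure DP program with a one-bit output is not
approximated by any pure JOT-DP program, whatever its privacy parameter.
\item A histogram with $\sqrt n$ bins needs $\Theta(\sqrt n)$ words of work
space under pure JOT-DP, but only $O(1)$ words under pure DP or under JOT-zCDP.
\end{itemize}
\end{enumerate}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An analyst who queries a sensitive dataset sees both the answer and the time it
took to arrive. \emph{Differential privacy} (DP)~\cite{DMNS06} constrains only
the answer, and \emph{timing attacks} on queries~\cite{HPN11} and on noise
samplers~\cite{JMRO22} exploit this gap. The remedy studied
in~\cite{BDNT23,RV24,RV25} is to require privacy of the output and the runtime
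together. We state the requirement with the R\'enyi divergence $D_\alpha$, so
that one definition covers several notions of privacy.

\begin{definition}[Joint Output/Timing Privacy, after~\cite{BDNT23,RV24}]
\label{def:jot}
A \emph{privacy curve} is a function $r:(1,\infty)\to[0,\infty)$. Write
$J_P(x,\env)$ for the joint distribution of the output $\out(P(x,\env))$ and the
runtime $T_P(x,\env)$ of a program $P$ on dataset $x$ in execution environment
$\env$. The program is \emph{$r$-JOT-RDP} if
\[
D_\alpha\bigl(J_P(x,\env)\,\|\,J_P(x',\env')\bigr)\le r(\alpha)
\]
for all $\alpha>1$, all adjacent $x,x'$, and all environments $\env,\env'$
compatible with them. It is \emph{$r$-RDP} if this holds for the output alone.
\end{definition}

The constant curve $r\equiv\eps$ gives \emph{pure} $\eps$-JOT-DP. The curve
$r(\alpha)=\rho\alpha$ gives $\rho$-JOT-zCDP, the analogue of zero-concentrated
DP~\cite{BS16}. Two datasets are adjacent if they differ by at most one
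insertion or deletion. In the \emph{upper-bounded} setting the program is given
a public bound $m$ on the size $n=|x|$. In the \emph{unbounded} setting there is
no such bound.

\subsection{Limitations of Prior Approaches}

In the upper-bounded setting one can pad every execution to the worst-case
runtime. For the unbounded setting, Ben Dov, David, Naor, and
Tzalik~\cite{BDNT23} gave a conversion to pure JOT-DP that counts only coin
flips as time and has constant error. The random delays of~\cite{HPN11,RV24}
give approximate privacy for timing-stable programs, all of which run in linear
time. Ratliff and Vadhan~\cite{RV25} then obtained pure JOT-DP for superlinear
programs, with polynomially small error. They estimate $n$ privately, truncate
the dataset to the estimate, and run an upper-bounded program. Kerschbaum, Lee,
and Wu~\cite{KLW25} have applied this conversion to sparse histograms.

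Even on the empty dataset, the estimate in~\cite{RV25} is arbitrarily large with
positive probability, and the machine has to store it. This is possible on a RAM
with unbounded cells. It is not possible on the Word RAM with
$\Theta(\log n)$-bit words, the usual model for the analysis of algorithms.
Both~\cite{RV24} and~\cite{RV25} set that model aside, noting that the word size
might itself reveal information about $n$. The former uses a fixed public word
size instead, which implies a public bound on $n$. This leads to our question:
\begin{quote}
\emph{Which computations can be secured against timing attacks in the unbounded
setting, if the machine has finite memory on each dataset?}
\end{quote}

\subsection{Our Results}

We show that the word size can be hidden, but that finite memory imposes a limit
on time. All programs below are Word RAM programs
(Section~\ref{sec:prelims}).

\begin{restated}{Theorem~\ref{thm:limit}}{Time Limit, abridged}
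Every $r$-JOT-RDP program in the unbounded setting has expected runtime
$O(1+n\,r(2n))$ on datasets of size $n$.
\end{restated}

In particular, every pure JOT-DP program runs in expected linear time. The
superlinear programs of~\cite{RV25} therefore cannot be implemented with
integers bounded by any function of $n$. Our second result matches the limit. It
applies to every \emph{regular} function $h$ (Definition~\ref{def:regular}), a
class that includes constants, logarithms, and powers.

\begin{restated}{Theorem~\ref{thm:compiler}}{General Conversion, abridged}
Let $h$ be regular, $\gamma>0$, and $c\ge1$. Let $P$ be an $r$-RDP program in
the upper-bounded setting with runtime $O(m\,h(m))$ and output length
$o(m\,h(m))$. Then there is an $(r+\gamma h)$-JOT-RDP program in the unbounded
setting that, except with probability $O(n^{-c})$, returns the output of one
call to $P$ on the whole dataset with a bound $m=\Theta(n)$.
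\end{restated}

Thus the divergence allowed at order $n$ determines, up to a constant factor,
the time that a program may spend per record on a dataset of size $n$.

\begin{center}
\begin{tabular}{lcc}
Privacy of output and runtime & Curve & Largest expected runtime\\\hline
Pure DP & $\eps$ & $\Theta(n)$\\
Logarithmic curve & $\eps+\gamma\log\alpha$ & $\Theta(n\log n)$\\
zCDP & $\rho\alpha$ & $\Theta(n^2)$\\
Polynomial curve & $\rho\alpha^{k}$ & $\Theta(n^{k+1})$
\end{tabular}
\end{center}

For mechanisms with finite range, the two theorems give a necessary and
sufficient condition for being securable with vanishing error
(Corollary~\ref{cor:iff}). The polynomial error rate matches the rate
that~\cite{RV25} proved optimal on the unbounded RAM.

The limit also rules out specific tasks, however they are programmed.

\begin{restated}{Theorem~\ref{thm:onebit}}{One-Bit Separation, special case}
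There is a pure DP program in the upper-bounded setting, with a one-bit output
and runtime $m\log^{O(1)}m$, such that every pure JOT-DP program in the
unbounded setting is at total variation distance more than $1/3$ from it on
infinitely many datasets.
\end{restated}

By Theorem~\ref{thm:compiler} this program has a JOT-zCDP version, and
by~\cite{RV25} it has a pure JOT-DP version on the unbounded RAM. The program is
artificial, but a standard task shows a separation in space.

\begin{restated}{Theorem~\ref{thm:hist}}{Histograms, special case}
Estimating the frequencies of the items $1,\dots,\lfloor\sqrt n\rfloor$ to
within $O(\log n)$ in the unbounded setting takes $\Theta(\sqrt n)$ words of
worst-case work space under pure JOT-DP. It takes $O(1)$ words under pure DP,
and $O(1)$ words under JOT-zCDP.
\end{restated}

Earlier space lower bounds for private algorithms~\cite{DSWZ23,ELM26} concern
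privacy of the output in streaming models. Here the input may be read
repeatedly, and the exponential gap comes from hiding the runtime.

Our results are asymptotic. The constant in Theorem~\ref{thm:limit} depends on
the program and can be very large. The theorem does not apply to machines that
can acquire unlimited memory during an execution.

\subsection{Techniques}

The error lower bound of~\cite{RV25} rests on the fact that a large dataset must
sometimes finish as early as the empty one. We use the opposite comparison: the
empty dataset must sometimes finish as late as a large one. On the empty dataset
the machine is a fixed finite Markov chain, so it runs for $t$ steps with
probability $e^{-\Omega(t)}$. Group privacy~\cite{BS16,Mir17} carries this tail
bound to every dataset. The closest arguments we know are those of Awan and
Rao~\cite{AR23}, who analyze the privacy of the geometric runtime of rejection
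samplers, and of Chistikov, Kiefer, Murawski, and Purser~\cite{CKMP22}, who
compare termination probabilities of finite Markov chains and relate the
comparison to pure DP.

For the conversion, we let a dataset of size $n$ choose between just two bounds
$m$, both powers of two of order $n$. As $n$ grows, probability moves from one
bound to the next at a speed governed by $h$. A bound is dropped once its
probability has fallen to $e^{-\Omega(m\,h(m))}$. Dropping it would normally
make the divergence infinite. We prevent this by occasionally running a
\emph{decoy}, a finite automaton that ignores the data, writes a random string,
and halts at a geometric time. If its halting rate is a small enough constant,
the decoy produces each output and runtime of the dropped bound far more often
than the real computation does. This adapts to runtimes the idea of Balcer and
Vadhan~\cite{BV19} of restoring pure DP by mixing in a fixed distribution. The
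overall plan of choosing a private bound and then padding is
from~\cite{RV25}, but we never truncate the dataset.\footnote{Truncation can
double the insert-delete distance: $(a,b)$ and $(z,a,b)$ become $(a,b)$ and
$(z,a)$. Avoiding it lets us keep the curve $r$ with no group-privacy loss.}

The separations combine the time limit with two classical methods. One is
delayed diagonalization~\cite{Zak83}, which Watson~\cite{Wat14} used to prove
time hierarchies for sampling. The other is the time-space argument of Borodin
and Cook~\cite{BC82}.

\section{Preliminaries}\label{sec:prelims}

\noindent\textbf{Word RAM Model.}
A program is a finite list of instructions using finitely many registers. With
word size $w$, the registers and the $2^w$ cells of work memory each hold $w$
bits. The dataset is a read-only array of natural numbers, and its size is
available as \texttt{input\_len}. Arithmetic and bitwise operations, memory
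accesses, and conditional jumps take one step. So does $\RAND(b)$, which returns
a uniform element of $\{0,\dots,b\}$ for a word $b$.

In one step a program may also append a symbol from a fixed finite alphabet
$\Sigma\supseteq\{0,1,\#\}$ to a write-only tape. The resulting string is
released when the program halts, so the format of the output does not depend on
$w$. Programs halt with probability one. A program \emph{uses space $S(n)$} if
every execution on $n$ records touches only the first $S(n)$ work cells.

\medskip\noindent\textbf{Execution Environments.}
An environment fixes $w$ and the initial contents of the registers and work
memory. Each program $P$ comes with a positive integer $C_P$. An environment is
\emph{compatible} with $x$ if $w\ge C_P\log_2(|x|+2)$ and each record fits in a
word. The \emph{standard} environment for $x$ has the least compatible word size
and is initialized to zero. Our constructions work in all compatible
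environments, and our impossibility results need only the standard ones.

\medskip\noindent\textbf{The Upper-Bounded Setting.}
An upper-bounded program also receives an integer $m\ge\max\{2,|x|\}$, and
compatibility requires $w\ge C_P\log_2(m+2)$. We write $P^m$ for the program
with $m$ fixed. Privacy is required of each $P^m$ on datasets of size at most
$m$. Bounds on its runtime and output length are worst-case bounds in terms of
$m$.

\medskip\noindent\textbf{Properties of R\'enyi Divergence.}
For discrete distributions and $\alpha>1$, let
\[
D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\sum_z\mu(z)^\alpha\nu(z)^{1-\alpha}.
\]
As $\alpha\to\infty$ this increases to
$D_\infty(\mu\|\nu)=\sup_z\ln(\mu(z)/\nu(z))$. It does not increase under
post-processing. We use three more standard facts. The second is composition
followed by post-processing.

\begin{lemma}[\cite{BS16,Mir17}]\label{lem:renyi}
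Let $\alpha>1$.
\begin{enumerate}
\item[(a)] For every event $E$,
$\mu(E)\le\bigl(e^{D_\alpha(\mu\|\nu)}\,\nu(E)\bigr)^{1-1/\alpha}$ whenever the
divergence is finite.
\item[(b)] For finite mixtures,
\[
D_\alpha\Bigl(\sum_z\pi(z)\mu_z\,\Big\|\,\sum_z\pi'(z)\mu'_z\Bigr)
\le D_\alpha(\pi\|\pi')+\max_zD_\alpha(\mu_z\|\mu'_z).
\]
\item[(c)] Privacy with curve $r$ implies
$\bigl(r(\alpha)+\frac{\ln(1/\delta)}{\alpha-1},\delta\bigr)$-DP for every
$\delta\in(0,1)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Growth Rates and Noisy Counts.}
We measure time per record by functions of the following kind.

\begin{definition}[Regular Function]\label{def:regular}
A nondecreasing function $h$ from positive integers to positive integers is
\emph{regular} if $h(2u)\le H\,h(u)$ for some constant $H$, and $h(u)$ can be
computed in $O(h(u))$ steps with $O(1)$ registers of $O(\log(u+1))$ bits. For
real $\alpha\ge1$ we put $h(\alpha)=h(\lfloor\alpha\rfloor)$.
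\end{definition}

Examples are $1$, $\lfloor\log_2u\rfloor+1$, $\lceil\sqrt u\,\rceil$, and $u^k$.
Regular functions are polynomially bounded. The separations also use a fast
noisy count in the style of~\cite{BV19}. We include its proof in the Appendix.

\begin{lemma}[Noisy Count]\label{lem:count}
For every $\eps>0$ there are $p\in(0,1)$ and a routine $\Count(f,m)$, defined
for integers $m\ge2$ and $0\le f\le m$, with the following properties. It uses
$O(\log m)$ steps and $O(1)$ registers, and its output lies in $\{0,\dots,m\}$.
Changing $f$ by one changes each output probability by a factor of at most
$e^\eps$. For all $z\ge0$,
\[
\Pr\bigl[|\Count(f,m)-f|>z\bigr]\le m^{-2}+2p^z.
\]
\end{lemma}

\section{Timing-Private Word RAM Programs}\label{sec:upper}

Fix a regular function $h$, an integer $c\ge1$, and $\eta\in(0,1)$. Let $P$ be
an $r$-RDP upper-bounded program with runtime $O(m\,h(m))$ and output length
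$o(m\,h(m))$. The construction has four integer constants, which we choose in
the order $K,A,R,N_0$. For $K\ge2$ and integers $u\ge0$, put
\[
\kappa=-\ln(1-1/K),\qquad g(u)=\sum_{i=1}^uh(i),\qquad
q(u)=\tfrac12e^{-\kappa g(u)}.
\]
Program~\ref{prog:select} chooses an upper bound on its input $v$. Its bit $b$
equals $1$ with probability exactly $q(u)$. So as $v$ crosses the interval
$[N,2N)$, the likely output changes from $2N$ to $4N$.

\begin{algorithm}[ht]
\caption{$\Select(v)$: Choosing an Upper Bound}\label{prog:select}
\textbf{Input:} An integer $v\ge8$.\\
\textbf{Output:} A power of two $m$ with $v<m\le4v$.
\begin{algorithmic}[1]
\STATE $N=$ the largest power of two that is at most $v$;
\STATE $u=|v-3N/2|$;\quad $b=\RAND(1)$;
\FOR{$i=1,\dots,u$}
\STATE make $h(i)$ calls to $\RAND(K-1)$, and set $b=0$ if any returns $0$;
\ENDFOR
\IF{$v<3N/2$}
\RETURN $4N$ if $b=1$, and $2N$ otherwise;
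\ELSE
\RETURN $2N$ if $b=1$, and $4N$ otherwise;
\ENDIF
\end{algorithmic}
\end{algorithm}

Increasing $u$ by one changes $\ln q(u)$ by $\kappa h(u+1)$. The next lemma says
that this change is large only when $q(u)$ is already very small.

\begin{lemma}\label{lem:growth}
There is a $K$ such that for all integers $u\ge0$ and all $\alpha\ge1$,
\[
\kappa h(u+1)\le\eta h(\alpha)+\frac\eta\alpha\,\kappa g(u).
\]
\end{lemma}
\begin{proof}
Let $B=\lceil4H^2/\eta\rceil$, and choose $K$ so large that
$\kappa H^{\lceil\log_2(2B)\rceil}\le\eta$. If $u+1\le B\alpha$, then
$u+1\le2B\lfloor\alpha\rfloor$, and so $\kappa h(u+1)\le\eta h(\alpha)$.

Otherwise $u\ge4$. At least $(u+1)/4$ terms of $g(u)$ have index $i\ge(u+1)/4$,
and each of them satisfies $h(i)\ge h(4i)/H^2\ge h(u+1)/H^2$. Hence
\[
g(u)\ge\frac{(u+1)\,h(u+1)}{4H^2}\ge\frac\alpha\eta\,h(u+1).\qedhere
\]
\end{proof}

Fix this $K$, and let $\sigma_v$ be the distribution of $\Select(v)$.

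\begin{lemma}\label{lem:select}
Let $N\ge8$ be a power of two. If $v,v'\in[N,2N)$ and $|v-v'|\le1$, then
$D_\alpha(\sigma_v\|\sigma_{v'})\le2\eta h(\alpha)$ for all $\alpha>1$.
\end{lemma}
\begin{proof}
Assume $v\ne v'$. We first show that both values $m\in\{2N,4N\}$ satisfy
\begin{equation}\label{eq:pointwise}
\ln\frac{\sigma_v(m)}{\sigma_{v'}(m)}
\le\eta h(\alpha)+\frac\eta\alpha\ln\frac1{\sigma_v(m)}.
\end{equation}
For some $u\ge0$, one value of $m$ has probabilities $q(u)$ and $q(u+1)$ under
the two distributions, in some order. This includes the case where $v$ or $v'$
is $3N/2$, since $q(0)=1/2$. For that value the absolute log-ratio is
$\kappa h(u+1)$, and $\ln(1/\sigma_v(m))\ge\kappa g(u)$. So
Lemma~\ref{lem:growth} gives~\eqref{eq:pointwise}.

The other value has probability at least $1/2$ under both distributions. With
$\lambda=\kappa g(u)$, its absolute log-ratio is at most
\[
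2\bigl(q(u)-q(u+1)\bigr)\le e^{-\lambda}\kappa h(u+1)
\le\eta h(\alpha)\,e^{-\lambda}(1+\lambda)\le\eta h(\alpha).
\]
This proves~\eqref{eq:pointwise}. Now let $\theta=\eta(\alpha-1)/\alpha\in(0,1)$.
By~\eqref{eq:pointwise} and concavity,
\[
\sum_m\sigma_v(m)\Bigl(\frac{\sigma_v(m)}{\sigma_{v'}(m)}\Bigr)^{\alpha-1}
\le e^{(\alpha-1)\eta h(\alpha)}\sum_m\sigma_v(m)^{1-\theta}
\le e^{(\alpha-1)\eta h(\alpha)}\,2^\theta.
\]
The divergence is therefore at most
$\eta h(\alpha)+(\eta\ln2)/\alpha\le2\eta h(\alpha)$.
\end{proof}

The lemma does not cover the step from $v=2N-1$ to $v=2N$, where the support of
$\sigma_v$ changes. The decoy in Program~\ref{prog:main} handles that step. We
call this program $P'$.

\begin{algorithm}[ht]
\caption{General Construction for the Unbounded Setting}\label{prog:main}
\textbf{Input:} A dataset $x$. The program $P$ and the constants are
hardcoded.\\
\textbf{Output:} The output of $P^m(x)$ for some $m>|x|$, or a random string.
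\begin{algorithmic}[1]
\STATE $v=\texttt{input\_len}+N_0$;
\IF{$\RAND(v^c-1)=0$}
\STATE $\texttt{writing}=1$; \COMMENT{decoy branch}
\REPEAT
\STATE draw $z$ uniformly from $\Sigma\cup\{\bot\}$;
\STATE if $z=\bot$, set $\texttt{writing}=0$;
\STATE if $\texttt{writing}=1$, write $z$;
\UNTIL{$\RAND(R-1)=0$}
\ELSE
\STATE $m=\Select(v)$; \COMMENT{main branch}
\STATE run $P^m(x)$, writing its output;
\STATE idle until this branch has lasted exactly $A\,m\,h(m)$ rounds;
\ENDIF
\end{algorithmic}
\end{algorithm}

A \emph{round} is a block of exactly $s$ instructions, for a suitable constant
$s$. Each iteration of the decoy is padded with no-ops to one round. In the main
branch, each instruction is replaced by a round that executes it and increments
a counter. Running $\Select$, running $P^m$, and computing the deadline take
$O(m\,h(m))$ instructions, with a constant that depends only on $h$ and $P$. We
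choose $A$ larger than this constant, so the deadline is always met.

We also equalize the constant overheads of the two branches. An execution with
$t$ rounds then takes exactly $s_0+st$ steps in either branch, for a constant
$s_0$. From now on we measure time in rounds. The decoy does not count its
rounds, so it can run arbitrarily long in constant memory.

The wrapper uses $O(1)$ registers of its own and no work cells. All of its
integers are at most $(n+2)^{O(1)}$. Thus, for a large enough $C_{P'}$, nothing
overflows and every call to $P^m$ has a compatible environment. In particular,
the wrapper behaves identically for all compatible word sizes.

Let $\nu$ be the joint distribution of the decoy's output and number of rounds.
For $R\ge2$ and $t>|y|$,
\begin{equation}\label{eq:decoy}
\nu(y,t)=(|\Sigma|+1)^{-|y|-1}\,\frac1R\Bigl(1-\frac1R\Bigr)^{t-1}
\ge(|\Sigma|+1)^{-|y|-1}\,\frac{e^{-2t/R}}R.
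\end{equation}
Let $G^m_x$ be the distribution of $(\out(P^m(x,\env)),\,A\,m\,h(m))$, with the
environment suppressed in the notation. Writing a symbol takes a round, so
$t>|y|$ on the support of $G^m_x$. With $\beta=v^{-c}$, we have
\begin{equation}\label{eq:mixture}
J_{P'}(x,\env)=\beta\,\nu+(1-\beta)\sum_m\sigma_v(m)\,G^m_x.
\end{equation}

\begin{lemma}\label{lem:dominate}
There are constants $R$ and $N_1$, independent of $N_0$, such that the following
holds. If $N\ge N_1$ is a power of two and $v=|x|+N_0\in\{2N-1,2N\}$, then
\[
J_{P'}(x,\env)=\tilde\beta\,\tilde\nu+(1-\tilde\beta)\,G^{4N}_x,
\]
where $\beta\le\tilde\beta\le(1+\eta)\beta$ and $\tilde\nu$ is a distribution
with $\nu/(1+\eta)\le\tilde\nu\le(1+\eta)\nu$ pointwise.
\end{lemma}
\begin{proof}
Let $N\ge8$. On $v=2N-1$, $\Select$ returns $2N$ with probability $q(N/2-1)$. On
$v=2N$, it returns $8N$ with probability $q(N)$. In both cases it otherwise
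returns $4N$. So~\eqref{eq:mixture} has the form
\[
\beta\nu+aG+(1-\beta-a)\,G^{4N}_x,
\]
where $G\in\{G^{2N}_x,G^{8N}_x\}$ and $a\le e^{-\kappa g(N/4)}$.

Put $W=8N\,h(8N)$ and $\zeta=\kappa/(64H^6)$. Since
$g(N/4)\ge(N/8)\,h(N/8)\ge W/(64H^6)$, we have $a\le e^{-\zeta W}$.

Choose $R=2+\lceil4A/\zeta\rceil$. Every $(y,t)$ in the support of $G$ has
$t\le AW$ and $|y|=o(W)$ as $N\to\infty$, uniformly in $x$ and $\env$. Also
$\beta\ge(2N)^{-c}=e^{-o(W)}$. By~\eqref{eq:decoy},
\[
\beta\,\nu(y,t)\ge e^{-\zeta W/2-o(W)}.
\]
For all $N$ beyond some $N_1$ it follows that $aG\le\eta\beta\nu$ pointwise.
Summing gives $a\le\eta\beta$. Take $\tilde\beta=\beta+a$ and
$\tilde\nu=(\beta\nu+aG)/\tilde\beta$.
\end{proof}

Finally, let $N_0$ be a power of two with $N_0\ge\max\{8,N_1,(c+4)/\eta\}$.

\begin{lemma}\label{lem:privacy}
The program $P'$ is $(r+4\eta h)$-JOT-RDP in the unbounded setting.
\end{lemma}
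\begin{proof}
Fix $\alpha>1$, adjacent $x,x'$, and compatible environments. Primes denote
quantities for $x'$. Since $v,v'\ge N_0$ and $|v-v'|\le1$, we have
$|\ln(\beta/\beta')|\le c/N_0\le\eta$ and $\beta,\beta'\le1/N_0$. We also use
that $\ln(1-z)\in[-\eta,0]$ for $0\le z\le2/N_0$.

\medskip\noindent\textbf{Case 1 ($v,v'\in[N,2N)$ for a power of two $N$).}
Both datasets have size less than $2N$, so
$D_\alpha(G^m_x\|G^m_{x'})\le r(\alpha)$ for $m\in\{2N,4N\}$. By
Lemmas~\ref{lem:renyi}(b) and~\ref{lem:select}, the two main branches have
divergence at most $r(\alpha)+2\eta h(\alpha)$. The decoys are identical, and
the weights $(\beta,1-\beta)$ and $(\beta',1-\beta')$ have $D_\infty\le\eta$. A
second use of Lemma~\ref{lem:renyi}(b) bounds the total divergence by
$r(\alpha)+2\eta h(\alpha)+\eta$.

\medskip\noindent\textbf{Case 2 ($\{v,v'\}=\{2N-1,2N\}$ for a power of two $N$).}
Here $N\ge N_0$, so Lemma~\ref{lem:dominate} applies to both datasets. We have
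$|\ln(\tilde\beta/\tilde\beta')|\le2\eta$ and
$\tilde\beta,\tilde\beta'\le2/N_0$. Hence the mixture weights have
$D_\infty\le2\eta$. The components satisfy
$D_\infty(\tilde\nu\|\tilde\nu')\le2\eta$ and
$D_\alpha(G^{4N}_x\|G^{4N}_{x'})\le r(\alpha)$. By Lemma~\ref{lem:renyi}(b), the
total divergence is at most $2\eta+\max\{2\eta,r(\alpha)\}$.

\medskip
Since $h\ge1$, both bounds are at most $r(\alpha)+4\eta h(\alpha)$.
\end{proof}

\begin{theorem}[General Conversion]\label{thm:compiler}
Let $h$ be regular, $\gamma>0$, and $c\ge1$ an integer. Let $P$ be an $r$-RDP
upper-bounded program with runtime $O(m\,h(m))$ and output length $o(m\,h(m))$.
Then there is an $(r+\gamma h)$-JOT-RDP program $P'$ in the unbounded setting
with the following properties on datasets of size $n\ge1$.
\begin{enumerate}
\item Except with probability at most $n^{-c}$, it returns the output of one
call to $P^m(x)$. Here $n<m\le4n+O(1)$, and the distribution of $m$ depends only
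on $n$.
\item Its expected runtime is $O(n\,h(n))$, and it uses $O(1)$ words beyond
those used by $P^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Program~\ref{prog:main} with $\eta=\min\{\gamma,1\}/4$. Privacy is
Lemma~\ref{lem:privacy}. The decoy is chosen with probability $(n+N_0)^{-c}$ and
lasts $R$ rounds in expectation. The main branch has $n<m\le4(n+N_0)$ and lasts
$A\,m\,h(m)=O(n\,h(n))$ rounds.
\end{proof}

\begin{corollary}\label{cor:notions}
With the accuracy guarantee of Theorem~\ref{thm:compiler}, one can convert
\begin{enumerate}
\item an $\eps$-DP program with runtime $O(m)$ and output length $o(m)$ to
$\eps'$-JOT-DP, for any $\eps'>\eps$;
\item a $\rho$-zCDP program with runtime $O(m^2)$ and output length $o(m^2)$ to
$\rho'$-JOT-zCDP, for any $\rho'>\rho$;
\item a polynomial-time $\eps$-DP program to one whose output and runtime are
jointly $(\eps',\delta)$-DP, for any $\eps'>\eps$ and $\delta\in(0,1)$.
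\end{enumerate}
\end{corollary}
\begin{proof}
For the first two items take $h\equiv1$ and $h(u)=u$. For the third, suppose the
runtime is $O(m^k)$. Take $h(u)=u^k$, $\alpha=1+2\ln(1/\delta)/(\eps'-\eps)$,
and $\gamma=(\eps'-\eps)/(2h(\alpha))$, and apply Lemma~\ref{lem:renyi}(c).
\end{proof}

\begin{remark}[Privacy of the Output Alone]\label{rem:output}
Let $P$ be $\eps$-DP with output length $o(m)$ and any runtime. Run
Program~\ref{prog:main} with $h\equiv1$ and no padding, and let the decoy stop
at its first $\bot$ instead. Then $\nu(y)=(|\Sigma|+1)^{-|y|-1}$. The proofs of
Lemmas~\ref{lem:dominate} and~\ref{lem:privacy}, with the time coordinate
deleted, show that the output is $(\eps+4\eta)$-DP in the unbounded setting.
\end{remark}

\section{A Time Limit for Timing-Private Programs}\label{sec:lower}

Theorem~\ref{thm:compiler} needs a faster-growing privacy curve to secure a
slower program. We now show that this is necessary, even against an adversary
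who sees only the runtime.

\begin{theorem}[Time Limit]\label{thm:limit}
Let $P$ be a program in the unbounded setting whose runtime has privacy curve
$r$, as holds if $P$ is $r$-JOT-RDP. There is a constant $t_0$ such that for all
$x$ of size $n\ge1$, all compatible $\env$, and all $z\ge0$,
\[
\Pr\Bigl[T_P(x,\env)>t_0\bigl\lceil2n\,r(2n)+2z\bigr\rceil\Bigr]\le e^{-z}.
\]
In particular, $\mathbb E[T_P(x,\env)]=O(1+n\,r(2n))$.
\end{theorem}
\begin{proof}
Run $P$ on the empty dataset in its standard environment. A configuration
consists of the program counter, the registers, and the work memory. The output
tape cannot be read, so the configurations form a finite Markov chain. The chain
halts with probability one from its initial configuration, and hence from every
reachable configuration. There are finitely many of these. So for some $t_0$,
the chain halts within $t_0$ steps with probability at least $1-1/e$ from each
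of them. By the Markov property, it runs for more than $kt_0$ steps with
probability at most $e^{-k}$, for every integer $k\ge0$.

Fix $k$. Let $p_i$ be the probability that $P$ runs for more than $kt_0$ steps
on the first $i$ records of $x$. We use the standard environment for $i<n$ and
$\env$ for $i=n$. Lemma~\ref{lem:renyi}(a) at order $\alpha=2n$ gives
\[
p_{i+1}\le e^{r(2n)}\,p_i^{\,1-1/(2n)}.
\]
By induction, and because $(1-\frac1{2n})^n\ge\frac12$,
\[
p_n\le e^{n\,r(2n)}\,p_0^{(1-1/(2n))^n}\le e^{n\,r(2n)-k/2}.
\]
Take $k=\lceil2n\,r(2n)+2z\rceil$. Integrating over $z$ bounds the expectation.
\end{proof}

The proof uses only that finitely many configurations are reachable on one
dataset. It therefore applies equally to Turing machines with any worst-case
space bound. Excluding small datasets does not help, since any fixed dataset can
replace the empty one at the cost of $O(1)$ more insertions and deletions.

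We can now say which finite-range mechanisms can be secured. A program in the
unbounded setting \emph{approximates} a mechanism $M$ if its output is within
total variation distance $o(1)$ of $M(x)$ as $|x|\to\infty$, uniformly over
datasets and compatible environments. For an upper-bounded program we also
require uniformity over $m\ge|x|$.

\begin{corollary}[Characterization]\label{cor:iff}
Let $M$ have a finite range $\mathcal Y\subseteq\Sigma^*$. Let $h$ be regular,
and let $r$ be a curve with $r/h$ bounded above and below by positive constants.
The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\xi>0$, $M$ is approximated by a $(1+\xi)r$-JOT-RDP
program in the unbounded setting.
\item[(ii)] For every $\xi>0$, $M$ is approximated by a $(1+\xi)r$-RDP
upper-bounded program with runtime $O(m\,h(m))$.
\end{enumerate}
\end{corollary}
\begin{proof}
A program can buffer its output in $O(1)$ registers and replace any string
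outside $\mathcal Y$ by a fixed $y_0\in\mathcal Y$. This is post-processing of
the output, and it does not increase the distance to $M$.

Given (ii) with $\xi/2$, buffer the output in this way. Then apply
Theorem~\ref{thm:compiler} with $\gamma$ so small that $\gamma h\le\xi r/2$.
This gives (i).

Conversely, let $Q$ be as in (i). Let $P^m$ run $Q$ with a buffered output for
at most $C\,m\,h(m)$ steps, and return $y_0$ if $Q$ has not halted. The output
of $P^m$ is a function of the output and runtime of $Q$, so it is
$(1+\xi)r$-RDP. By Theorem~\ref{thm:limit}, for a large constant $C$ the cutoff
is reached with probability at most $e^{-m}\le e^{-|x|}$.
\end{proof}

\subsection{A One-Bit Program That Cannot Be Secured}

A slow program might have a fast equivalent, so the time limit alone does not
exhibit a task that cannot be secured. We construct one by delayed
diagonalization~\cite{Zak83,Wat14}. Write $0^n$ for the dataset of $n$ zeros.

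\begin{theorem}[One-Bit Separation]\label{thm:onebit}
Let $h$ be regular and $\eps>0$. There is an $\eps$-DP upper-bounded program $P$
with a one-bit output and runtime $m\,h(m)\log^{O(1)}m$ that has the following
property. For every $\rho>0$ and every $\rho h$-JOT-RDP program $Q$ in the
unbounded setting, there are infinitely many $n$ such that, in the standard
environments and for all $m\ge n$,
\[
\bigl\|\out(Q(0^n))-\out(P^m(0^n))\bigr\|_{TV}>\tfrac13.
\]
\end{theorem}
\begin{proof}
Fix an efficient enumeration $Q_1,Q_2,\dots$ of instruction lists together with
their word-size constants, in which each appears infinitely often. We arrange
that $Q_i$ has description length and word-size constant $O(i)$. Define a random
bit $Q_i[j]$ by running $Q_i$ on $0^{2^j}$ in the standard environment for at
most $j\,2^jh(2^j)$ steps. The bit is the output if $Q_i$ halts with a one-bit
output, and is $0$ otherwise.

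Consider a deterministic procedure, equipped with a step counter, that works in
stages $i=1,2,\dots$. Stage $i$ begins at some step $a_i$. It computes the exact
distribution of $Q_i[a_i]$ by exhaustive enumeration, and ends at a step
$b_i>a_i$ by announcing a bit $e_i$ with
\begin{equation}\label{eq:diag}
\Pr\bigl[Q_i[a_i]=e_i\bigr]\le\tfrac12.
\end{equation}
The intervals $[a_i,b_i]$ partition the positive integers, and $a_i\ge i$.

We define a sampler $Z(j)$. It runs the procedure for $j$ steps, which tells it
the stage $i$ containing $j$ and whether $j=b_i$. If $j=b_i$, it outputs $e_i$.
Otherwise it outputs the majority of $k$ independent simulations of $Q_i[j+1]$.
Here $k$ is an odd constant for which a majority vote raises probability $0.6$
to at least $0.99$.

The simulated words have $O(j^2)$ bits, and the simulated memory is kept in a
balanced search tree. Each $\RAND$ call is simulated by at most $j^2$ trials of
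rejection sampling, and returns $0$ if all trials fail. The simulation therefore
has total variation error $2^{O(j)-j^2}=o(1)$. The sampler takes
$2^jh(2^j)\,j^{O(1)}$ steps in the worst case, on $O(j)$-bit words.

The program $P^m(x)$ computes $\hat n=\Count(|x|,m)$. If $\hat n<2$, it outputs
$0$. Otherwise it outputs $Z(j)$ for the unique $j$ with
$\frac34\,2^j\le\hat n<\frac32\,2^j$. It is $\eps$-DP by post-processing, and it
has the stated runtime because $2^j\le4m/3$. By Lemma~\ref{lem:count}, its
output on $0^{2^j}$ is within $o(1)$ of $Z(j)$ as $j\to\infty$, uniformly over
$m\ge2^j$.

Now let $Q=Q_i$ with $i$ large. Suppose that for every $j\in[a_i,b_i]$, the
output of $Q$ on $0^{2^j}$ is within distance $0.35$ of $Z(j)$. We show by
downward induction on $j\in[a_i,b_i]$ that
\[
\Pr[Z(j)=e_i]\ge0.99\qquad\text{and}\qquad\Pr\bigl[Q_i[j]=e_i\bigr]\ge0.62.
\]
The first inequality holds at $j=b_i$ by definition. Whenever it holds, $Q$
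outputs $e_i$ on $0^{2^j}$ with probability at least $0.64$. By
Theorem~\ref{thm:limit}, the cutoff in $Q_i[j]$ is reached with probability
$O(1/j)$, so the second inequality follows. If $j>a_i$, each simulation of
$Q_i[j]$ then returns $e_i$ with probability at least $0.6$, which gives the
first inequality at $j-1$.

At $j=a_i$ we contradict~\eqref{eq:diag}. So for every large $i$ with $Q_i=Q$,
some $j\in[a_i,b_i]$ has distance more than $0.35$. The theorem follows with
$n=2^j$.
\end{proof}

\subsection{The Space Cost of Timing-Private Histograms}

Let $f_i(x)$ be the number of records of $x$ equal to $i$. A \emph{histogram
program} outputs a list $\#\hat f_1\#\hat f_2\#\cdots\#\hat f_D\#$ of binary
numbers. Its \emph{error} is $\max_{i\le\sqrt n}|\hat f_i-f_i(x)|$. The error is
infinite if the output is malformed or if $D<\lfloor\sqrt n\rfloor$.

\begin{theorem}[Histograms]\label{thm:hist}
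Let $h$ be regular and $\eps,\rho>0$. The following hold in the unbounded
setting.
\begin{enumerate}
\item Some $\eps$-DP program uses space $O(1)$ and has error $O(\log n)$ with
probability $1-o(1)$.
\item Some $\rho h$-JOT-RDP program uses space $O(1+\sqrt n/h(n))$ and has error
$O(\log n)$ with probability $1-o(1)$.
\item Suppose a $\rho h$-JOT-RDP program uses space $S(n)$, and has error at
most $n^{1/8}$ with probability at least $2/3$ on all sufficiently large
datasets. Then $S(n)+1=\Omega(\sqrt n/h(n))$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Upper bounds.}
Let $P^m$ output $\Count(f_i(x),m)$ for $i=1,\dots,D$, where
$D=\lceil\sqrt m\,\rceil$. An insertion or deletion changes one frequency by
one, so $P$ is $\eps$-DP. Its output has length $O(\sqrt m\log m)=o(m)$. By
Lemma~\ref{lem:count} and a union bound, its error is $O(\log m)$ with
probability $1-o(1)$.

For item 1, compute one frequency per pass over the input and apply
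Remark~\ref{rem:output}. For item 2, compute $\lceil D/h(m)\rceil$ frequencies
per pass. This takes time $O(m\,h(m))$, so Theorem~\ref{thm:compiler} applies
with $\eps=\gamma=\rho/2$.

\medskip\noindent\textbf{Lower bound.}
We use the method of~\cite{BC82}. Let $n$ be large and
$d=\lfloor\sqrt n\rfloor$. All datasets in $\{1,\dots,d\}^n$ have the same
standard environment, with $w=O(\log n)$. By Theorem~\ref{thm:limit} there is a
$t=O(n\,h(n))$ such that on each of them, with probability at least $1/2$, the
program halts within $t$ steps with error at most $n^{1/8}$.

Represent the randomness by independent uniform $U_1,\dots,U_t\in[0,1)$, where a
call to $\RAND(b)$ at step $\tau$ returns $\lfloor(b+1)U_\tau\rfloor$. By
averaging, we can fix these values so that the program succeeds within $t$ steps
on at least half of the datasets in $\{1,\dots,d\}^n$.

Divide the $t$ steps into $L=O(h(n))$ epochs of at most $n/2$ steps each, and
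let $k=\lfloor d/(2L)\rfloor$. If $k=0$, then $\sqrt n/h(n)=O(1)$ and there is
nothing to prove. So assume $d\ge2L$. Call an output entry \emph{complete} in an
epoch if both of its delimiters are written during that epoch. Each boundary
between epochs splits at most one entry. So in a successful execution, at least
$d-L\ge d/2$ of the first $d$ entries are complete in some epoch. Hence there
are an epoch and an index $i\le d-k+1$ such that the first $k$ complete entries
of the epoch estimate $f_i(x),\dots,f_{i+k-1}(x)$ to within $n^{1/8}$.

Fix an epoch, a starting configuration, and an index $i$. Running the epoch from
that configuration defines a decision tree on $x$ of depth at most $n/2$. Let
$x$ be uniform, and condition on a leaf that writes at least $k$ complete
entries. The $n'\ge n/2$ unread records are independent and uniform. For the
entries to be accurate, each of $k$ specified frequencies among the unread
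records must lie in a specified set of at most $2n^{1/8}+1$ integers.

The $d$ frequencies among the unread records are distributed as independent
Poisson variables of mean $\mu=n'/d\ge\sqrt n/2$, conditioned on having sum
$n'$. The conditioning event has probability at least $1/(e\sqrt n)$. Every atom
of such a Poisson variable has mass at most $\mu^{-1/2}$. So the $k$ entries are
accurate with probability at most
\[
e\sqrt n\,\Bigl(\frac{2n^{1/8}+1}{\sqrt\mu}\Bigr)^k
\le e\sqrt n\,\bigl(5n^{-1/8}\bigr)^k.
\]
A union bound over epochs, configurations, and indices gives
\[
\frac12\le L\cdot2^{(S(n)+O(1))w}\cdot d\cdot e\sqrt n\,\bigl(5n^{-1/8}\bigr)^k.
\]
Since $L\le d\le\sqrt n$ and $w=O(\log n)$, taking logarithms yields
$S(n)+1=\Omega(k)=\Omega(\sqrt n/h(n))$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Choose an integer $K'\ge2$ with $p=1-1/K'\ge e^{-\eps/2}$. Let $X_1,X_2$ be
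independent, with $\Pr[X_i\ge z]=p^z$ for integers $z\ge0$. Consider the
following ideal routine. With probability $m^{-2}$ it returns a uniform element
of $\{0,\dots,m\}$. Otherwise it returns $f+X_1-X_2$, clamped to $[0,m]$.

The mass of $X_1-X_2$ at $z$ is proportional to $p^{|z|}$, as in the geometric
mechanism~\cite{GRS12}. So changing $f$ by one changes each output probability
by a factor of at most $e^{\eps/2}$. Every output has probability at least
$m^{-2}/(m+1)\ge m^{-4}$.

The routine $\Count$ is the same, except that it caps each $X_i$ at an integer
$E=O(\log m)$ satisfying $2p^E\le(1-e^{-\eps/4})\,m^{-4}$. It can be implemented
with $O(E)$ steps and $O(1)$ registers. Capping changes each output probability
by at most $2p^E$, and hence by a factor between $e^{-\eps/4}$ and $e^{\eps/4}$.
The probability ratio for neighboring values of $f$ is therefore at most
$e^{\eps}$.

Finally, an error larger than $z$ requires either the uniform branch or
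$\max\{X_1,X_2\}>z$. These events have total probability at most
$m^{-2}+2p^z$.
\end{proof}

\end{document}
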